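# THE CAUCHY FORMULA FOR THE ADJOINT VARIABLE ON AN INFINITE INTERVAL: A PROOF BY ONE EXACT IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Khlopin's theorem on infinite-horizon control problems that have a free right endpoint and are smooth in the state. Suppose that the integral in the Cauchy formula converges, and that its truncations are continuous in the initial state, uniformly in the horizon. Then an optimal process has exactly one normalized solution of the maximum principle with $\psi(t)A(t)\to0$, where $A$ is the fundamental matrix of the linearized system, and this solution is given by the Cauchy formula. The proof rests on one identity without a remainder term. It uses neither a finite-horizon maximum principle nor the expansion of a needle variation.

The same proof applies if the improper integral itself is continuous in the initial state and its truncations are locally uniformly bounded. An example shows that continuity of the improper integral alone is not enough.

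## Introduction

On an infinite interval the maximum principle [1, 2] has no boundary condition at the right end, so it does not determine the adjoint variable. Aseev and Kryazhimskii [3] supplied the missing information, for problems with a dominating discount, by a Cauchy-type formula. The main theorem of Khlopin's paper [4, §5] replaces domination by continuous dependence of the integral in that formula on the initial state. The most elementary later proofs of the formula known to us use needle variations [5, 6, 7].

Here the theorem is proved directly. If the maximum condition fails, we change the control on a small set where it fails. The resulting gain is *exactly* the integral, over this set, of the increment of the Hamiltonian, taken with a slightly perturbed adjoint variable. The integrand is positive by continuity, which contradicts optimality.

The meaning of "continuous dependence" matters. In [4] the theorem is deduced from the proposition preceding it, where continuity is uniform in the upper limit of integration. We prove both statements in that sense, and the theorem under a weaker hypothesis as well. The wording of the theorem in [4] can also be read as asking only that the limit of the integrals be continuous. On that reading it is false, as the example at the end of §4 shows.

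## 1. Definitions and notation

Let $\mathbf T=[0,\infty)$ and $\mathbf X=\mathbb R^m$. States are columns; adjoint variables and gradients are rows. We write $\|\cdot\|_\tau$ for the uniform norm on $[0,\tau]$.

**Condition (u).** The map $U$ on $\mathbf T$ has nonempty compact values in a finite-dimensional space, is bounded on bounded intervals, and has a closed graph.

The admissible controls $u\in\mathfrak U$ are the measurable selectors of $U$. Call a function $a(t,x,u)$ *regular* if:

- $a(t,\cdot,\cdot)$ is continuous on $\mathbf X\times U(t)$ for every $t$;
- $a(\cdot,x,u(\cdot))$ is measurable for all $x\in\mathbf X$ and $u\in\mathfrak U$;
- for $x$ in any compact set and $u\in U(t)$, $\|a(t,x,u)\|$ is bounded by a locally summable function of $t$.

Consider the problem
$$
\dot x=f(t,x,u),\quad x(0)=0,\qquad J(u)=\lim_{T\to\infty}J_T(x,u)\to\max, \tag{1.1}
$$
where $J_T(x,u)=\int_0^T g(t,x(t),u(t))\,dt$.

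**Condition (f).** The function $f$ is regular, and $\|f(t,x,u)\|\le M(t)(1+\|x\|)$ for $u\in U(t)$, with $M$ locally summable.

**Condition (g).** The function $g$ is regular, and the limit $J(u)$ exists and is finite for every $u\in\mathfrak U$.

**Condition (∂).** The derivatives $f_x$ and $g_x$ exist and are regular.

These four conditions are assumed throughout. They follow from those of [4], where in addition $f_x,g_x$ are locally Lipschitz and the payoff converges absolutely and uniformly in $u$. For each control, exactly one solution of $\dot x=f(t,x,u(t))$ passes through any given position, and it is defined on all of $\mathbf T$.

We use two standard facts.

*Continuous dependence* (Gronwall's inequality). Let $\dot z=a(t,z)$ and $\dot z_n=a_n(t,z_n)$ on $[0,\tau]$. Suppose the $a_n$ have a common bound of the form in (f) and, on each bounded set, a common summable Lipschitz constant. If $z_n(t_0)\to z(t_0)$ for some $t_0\in[0,\tau]$ and
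$$\int_0^\tau\|a_n(t,z(t))-a(t,z(t))\|\,dt\to0,$$
then $\|z_n-z\|_\tau\to0$.

*Castaing representation* [14, Ch. 14.A]. Under (u) there are $v_1,v_2,\ldots\in\mathfrak U$ such that $\{v_i(t)\}_{i\in\mathbb N}$ is dense in $U(t)$ for every $t$.

## 2. Relations of the maximum principle

Fix a pair $(x^0,u^0)$ that is optimal in (1.1), and put $\mathcal H(x,t,u,\lambda,\psi)=\psi f(t,x,u)+\lambda g(t,x,u)$. The maximum principle consists of the following relations, the first two holding almost everywhere:
$$
\dot\psi(t)=-\mathcal H_x\big(x^0(t),t,u^0(t),\lambda,\psi(t)\big), \tag{2.1}
$$
$$
\mathcal H\big(x^0(t),t,u^0(t),\lambda,\psi(t)\big)=\max_{v\in U(t)}\mathcal H\big(x^0(t),t,v,\lambda,\psi(t)\big), \tag{2.2}
$$
$$
\lambda\ge0,\qquad \|\psi(0)\|+\lambda=1. \tag{2.3}
$$

Let $x_\xi$ be the trajectory of the control $u^0$ with $x_\xi(0)=\xi$. Define the invertible matrix $A_\xi$ and the row $I_\xi$ by
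$$
\dot A_\xi=f_x(t,x_\xi,u^0)A_\xi,\quad A_\xi(0)=\mathrm{Id},\qquad
I_\xi(T)=\int_0^T g_x\big(t,x_\xi(t),u^0(t)\big)A_\xi(t)\,dt .
$$
Write $A=A_0$, and $\Lambda_\xi=\lim_{T\to\infty}I_\xi(T)$ whenever this limit exists and is finite.

If $\psi$ solves (2.1) with $x_\xi$ in place of $x^0$, then $\frac d{dt}(\psi A_\xi)=-\lambda g_xA_\xi$. Hence
$$
\psi(T)A_\xi(T)=\psi(0)-\lambda I_\xi(T). \tag{2.4}
$$

## 3. The increment of the payoff

Put
$$
H(x,t,u,p)=\mathcal H(x,t,u,1,p),\qquad \Delta(x,t,v,p)=H(x,t,v,p)-H(x,t,u^0(t),p).
$$
For two continuous arcs $x,y$, average the adjoint equation over the segment between them:
$$
\dot p(t)=-\int_0^1H_x\big(y(t)+s(x(t)-y(t)),\,t,\,u^0(t),\,p(t)\big)\,ds. \tag{3.1}
$$
This is a linear equation with locally summable coefficients. For $x=y=x_\xi$ it is the usual adjoint equation along $x_\xi$ with $\lambda=1$.

By dominated convergence, its coefficients depend continuously in $L^1[0,\tau]$ on $x,y\in C([0,\tau],\mathbf X)$. Therefore *the solution $p$ depends continuously, in the norm $\|\cdot\|_\tau$, on $x$, on $y$, and on its value prescribed at either end of $[0,\tau]$.*

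**Proposition 1.** *Let $x$ be a trajectory of $u\in\mathfrak U$ and $y$ a trajectory of $u^0$, with arbitrary initial states. Then every solution $p$ of (3.1) satisfies, for all $T$,*
$$
J_T(x,u)-J_T(y,u^0)+\big[p\,(x-y)\big]_0^T=\int_0^T\Delta\big(x(t),t,u(t),p(t)\big)\,dt. \tag{3.2}
$$

*Proof.* The definition of $H$ and equation (3.1) give, respectively,
$$
\begin{aligned}
g(t,x,u)-g(t,y,u^0)+p\,(\dot x-\dot y)&=H(x,t,u,p)-H(y,t,u^0,p),\\
\dot p\,(x-y)&=H(y,t,u^0,p)-H(x,t,u^0,p).
\end{aligned}
$$
Add these and integrate. ∎

In particular we recover the familiar fact that $I_\xi(T)$ is the gradient of the payoff with respect to the initial state.

**Corollary 1.** *For all $\xi$ and $T$,*
$$
J_T(x_\xi,u^0)-J_T(x^0,u^0)=\bar I_\xi(T)\,\xi,\qquad\text{where}\quad \bar I_\xi(T)=\int_0^1I_{s\xi}(T)\,ds. \tag{3.3}
$$

*Proof.* In (3.2) take $u=u^0$, $x=x_\zeta$, $y=x_\xi$ and $p(T)=0$. This gives
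$$J_T(x_\zeta,u^0)-J_T(x_\xi,u^0)=p(0)(\zeta-\xi).$$
The row $p(0)$ is continuous in $(\zeta,\xi)$, and by (2.4) it equals $I_\xi(T)$ when $\zeta=\xi$. So $\xi\mapsto J_T(x_\xi,u^0)$ has the continuous gradient $I_\xi(T)$. Integrate this gradient along the segment from $0$ to $\xi$. ∎

## 4. The Cauchy formula for the adjoint variable

The only information needed about the behaviour of $I_\xi$ at infinity is the following property of a row $I_*$.

**Condition (I).** For every $\varepsilon>0$ there is a neighbourhood of zero in which each point $\xi$ satisfies $\|\bar I_\xi(T)-I_*\|<\varepsilon$ for arbitrarily large $T$.

**Proposition 2.** *Assume (u), (f), (g), (∂), let $(x^0,u^0)$ be optimal, and let $I_*$ satisfy (I). Then*
$$p^0(T)=\big(I_*-I_0(T)\big)A^{-1}(T)$$
*satisfies (2.1) and (2.2) with $\lambda=1$.*

*Proof.* By (2.4), $p^0$ is the solution of (2.1) with $\lambda=1$ and $p^0(0)=I_*$. For $i,k\in\mathbb N$ let $E_{ik}$ be the set of $t\in[0,k]$ such that
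$$
\Delta\big(x^0(t)+\alpha,\,t,\,v_i(t),\,p^0(t)+\beta\big)\ge1/k\qquad\text{whenever }\|\alpha\|,\|\beta\|<1/k. \tag{4.1}
$$
This set is measurable, since it suffices to test rational $\alpha,\beta$. By continuity, every $t$ at which (2.2) fails lies in some $E_{ik}$. Suppose, then, that some $E_{ik}$ has positive measure.

By the continuity noted after (3.1), there is $\varepsilon\in(0,1/k)$ such that solutions of (3.1) satisfy
$$
\|x-x^0\|_k,\ \|y-x^0\|_k,\ \|p(0)-I_*\|<\varepsilon\quad\Longrightarrow\quad\|p-p^0\|_k<1/k. \tag{4.2}
$$

Take $E\subset E_{ik}$ of positive measure. Let $u=v_i$ on $E$ and $u=u^0$ elsewhere, and let $x$ be the trajectory of $u$ with $x(0)=0$. Let $y$ be the trajectory of $u^0$ with $y(k)=x(k)$. Then $y=x$ on $[k,\infty)$, and $y=x_\xi$ for $\xi=y(0)$.

As $\operatorname{mes}E\to0$, continuous dependence gives first $\|x-x^0\|_k\to0$ and then $\|y-x^0\|_k\to0$; in particular $\xi\to0$. Fix $E$ so small that both norms are less than $\varepsilon$ and $\xi$ lies in the neighbourhood given by (I).

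Now take any $T\ge k$ with $\|\bar I_\xi(T)-I_*\|<\varepsilon$, and solve (3.1) with
$$p(0)=\bar I_\xi(T).$$
Since $x(T)=y(T)$ and $x(0)-y(0)=-\xi$, the boundary term in (3.2) equals $\bar I_\xi(T)\xi$. By (3.3) this is $J_T(y,u^0)-J_T(x^0,u^0)$. So (3.2) becomes
$$
J_T(x,u)-J_T(x^0,u^0)=\int_E\Delta\big(x(t),t,v_i(t),p(t)\big)\,dt\ \ge\ \frac{\operatorname{mes}E}{k}, \tag{4.3}
$$
where the inequality follows from (4.2) and (4.1). The control $u$ is fixed and $T$ can be taken arbitrarily large. Hence $J(u)>J(u^0)$, a contradiction. ∎

We now compare (I) with three meanings of continuous dependence on the initial state:

**(a)** $\sup_{T\in\mathbf T}\|I_\xi(T)-I_0(T)\|\to0$ as $\xi\to0$;

**(b)** $I_\xi(T)\to\Lambda_0$ as $\xi\to0$ and $T\to\infty$ jointly;

**(c)** $\Lambda_\xi$ exists for all $\xi$ in a ball $B$ centred at zero and is continuous at zero, and $I_\xi(T)$ is bounded on $B\times\mathbf T$.

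Hypothesis (a) is the one used in [4], and (b) appears in [8, Theorem 2]. If $\Lambda_0$ exists, then (a) implies (b). If $\Lambda_\xi$ exists near zero, then (a) also implies (c).

Under (a) we have $\sup_T\|\bar I_\xi(T)-I_0(T)\|\to0$, so every finite partial limit $I_*$ of $I_0(T)$ as $T\to\infty$ satisfies (I). Dividing $(1,p^0)$ by $1+\|I_*\|$ gives a solution of (2.1)–(2.3) for which $\psi A\to0$ along every sequence of times on which $I_0\to I_*$. This is the proposition of [4, §5].

Each of (b) and (c) gives (I) with $I_*=\Lambda_0$. For (b) this is immediate. Under (c), bounded convergence gives $\bar I_\xi(T)\to\int_0^1\Lambda_{s\xi}\,ds$ as $T\to\infty$, and this integral tends to $\Lambda_0$ as $\xi\to0$.

**Theorem.** *Assume (u), (f), (g), (∂), and let $(x^0,u^0)$ be optimal in (1.1). Suppose that the finite limit $\Lambda_0$ exists and that one of (a), (b), (c) holds. Then exactly one pair $(\lambda^0,\psi^0)$ satisfies (2.1)–(2.3) and the transversality condition*
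$$
\lim_{t\to\infty}\psi(t)A(t)=0. \tag{4.4}
$$
*It is given by*
$$
\lambda^0=\frac1{1+\|\Lambda_0\|},\qquad
\psi^0(T)=\lambda^0\left(\int_T^\infty g_x\big(t,x^0(t),u^0(t)\big)A(t)\,dt\right)A^{-1}(T). \tag{4.5}
$$

*Proof.* By (2.4), a solution of (2.1) satisfies (4.4) if and only if $\psi(0)=\lambda\Lambda_0$. Relation (2.3) then means $\lambda=1/(1+\|\Lambda_0\|)$. Thus (4.5) is the unique solution of (2.1), (2.3) and (4.4). It is a positive multiple of the pair $(1,p^0)$ of Proposition 2 with $I_*=\Lambda_0$, so it also satisfies (2.2). ∎

**Remark.** Under the hypotheses of the theorem, (4.3) holds for *all* large $T$. Convergence of the payoff can therefore be dropped from (g), provided optimality is understood in the weakly overtaking sense: $\liminf_{T\to\infty}\big(J_T(x,u)-J_T(x^0,u^0)\big)\le0$ for every admissible pair $(x,u)$.

### Comparison with earlier proofs

The proof in [4] uses a compact space of relaxed controls, a nonsmooth maximum principle, penalized finite-horizon problems, and a weight constructed to exploit partial Lyapunov stability. The shorter argument of [8] applies the maximum principle to Bolza problems and then a theorem on limits of subdifferentials; that approach is developed further in [9]. None of these tools is needed above.

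The closest proofs are those of Aseev and Veliov [5, 6] and Belyakov [7], which work under other hypotheses on the tail of the payoff. They place a needle at a suitably regular instant, expand the state and the payoff to first order in its length, and control the remainder as the horizon grows. To start from (a), one must also transfer the hypothesis from time zero to the instant of the needle, by differentiating and inverting the flow. We keep the classical idea of changing the control on a small set, but the equality in (4.3) replaces all of these steps. There are no Lebesgue points, no derivatives of trajectories with respect to parameters, and no remainders to estimate.

The separate ingredients have earlier sources. Increment formulas with a remainder go back to Rozonoer [10], and exact ones on a finite interval are studied in [11, 12]. Averaging the adjoint equation as in (3.1) is known from shape optimization [13]. Carrying a perturbed state back to time zero along the flow of $u^0$ is the map $\varkappa$ of [4]. The step added here is to apply the identity to two trajectories that merge, and to start the averaged equation at $\bar I_\xi(T)$. The whole tail of the payoff then enters through this one initial value.

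### Continuity of the limit alone is not sufficient

The boundedness in (c) cannot be omitted. We borrow from an example in [8] the device of freezing the state after $t=1$. In that example $\Lambda_\xi$ does not exist for $\xi\ne0$; in ours it exists everywhere and is constant.

**Example.** Let $c_1$ be a smooth nondecreasing function on $\mathbb R$, equal to $0$ for $x\le1/3$ and to $1$ for $x\ge2/3$. Put
$$c_{n+1}(x)=\tfrac12\big(c_n(3x)+c_n(3x-2)\big).$$
By induction:

- $c_n$ is smooth and nondecreasing, equals $0$ for $x\le0$, and equals $1$ for $x\ge1$;
- $|c_{n+1}-c_n|\le2^{1-n}$;
- $c_n'$ vanishes outside the open intervals removed at the $n$-th step of the construction of the Cantor set.

In particular, for each $\xi$ we have $c_n'(\xi)\ne0$ for at most one $n$. The limit $c=\lim c_n$ is the Cantor function. It is nondecreasing and $c(3^{-j})=2^{-j}$, so $c(x)\ge x/2$ on $[0,1]$.

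Put $P_0=0$ and $P_n(x)=x-2c_n(x)$ for $n\ge1$. Take $m=1$, $U(t)\equiv[0,1]$, and
$$
f=u,\quad g=0\quad\text{for }t\in[0,1);\qquad
f=0,\quad g=P_n(x)-P_{n-1}(x)\quad\text{for }t\in[n,n+1),\ n\ge1 .
$$
The data are smooth in $(x,u)$, and $|g|\le2^{3-n}$ on $[n,n+1)$ along every admissible trajectory. So (u), (f), (g), (∂) hold, even in the stronger form of [4]. Since
$$J(u)=x(1)-2c(x(1))\le0=J(0),$$
the pair $x^0\equiv0$, $u^0\equiv0$ is optimal.

Here $x_\xi\equiv\xi$, $A_\xi\equiv1$ and $I_\xi(n+1)=1-2c_n'(\xi)$ for $n\ge1$, and $I_\xi$ is affine between consecutive integers. For each $\xi$, therefore, $I_\xi(T)=1$ for all large $T$, and $\Lambda_\xi\equiv1$.

The only solution of (2.1), (2.3), (4.4) has $\lambda=1/2$ and $\psi=1/2$ on $[0,1]$. For $t<1$ the Hamiltonian is then $u/2$, which is not maximal at $u^0=0$. Thus no solution of the maximum principle satisfies (4.4).
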